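\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Preconditioned eigensolvers that do not store the eigenvectors:\\
nearly sharp matrix-free bounds on storage and work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned eigensolvers can compute a fixed number of eigenpairs of a symmetric matrix of order $N$ with nearly linear work and storage. When the number $k$ of eigenvectors grows, they occupy $Nk$ words, and every expansion in them takes $Nk$ operations. We determine, up to factors $N^{o(1)}$, how far these costs can be reduced if the matrix and the preconditioner are available only through products with vectors. We assume a preconditioner of size-independent quality for the matrix shifted by the spectral threshold. We let $k$ bound the number of eigenvalues up to three times the threshold, allow the threshold to move slightly, and ask for inverse polynomial accuracy.

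Suppose that $M$ bits are stored and that $q$ products are spent on each forward or inverse transform. For an orthonormal basis of the invariant subspace the worst-case trade-off is $Mq^2\approx k^2$, and a randomized algorithm attains it without any gap assumption. For individual eigenvectors with evenly spread eigenvalues it is $Mq\approx k^2$. If a product takes nearly linear time, storage plus work per transform is $N+(Nk)^{2/3}$ and $N+k\sqrt N$, respectively, after a setup of $Nk$ operations in the same memory. In particular, every symmetric matrix with $O(N)$ nonzero entries is diagonalized, up to any fixed fraction of its norm, by an orthogonal transform that costs $N^{4/3+o(1)}$ operations. The lower bounds hold for all adaptive matrix-free algorithms, with unlimited preprocessing.
\end{abstract}

\section{Introduction}

A preconditioned eigensolver asks its user for two routines. One multiplies a vector by a symmetric matrix $A$ of order $N$, and the other applies a preconditioner $T$. If the quality of $T$ and the relevant spectral gaps do not depend on $N$, then neither does the convergence rate. This principle goes back to D'yakonov \cite{Dya}. Its sharp form is the bound of Knyazev and Neymeyr \cite{KN}, for which Argentati, Knyazev, Neymeyr, Ovtchinnikov, and Zhou \cite{AKNOZ} give a short proof. Such bounds support the claim of optimal complexity: a \emph{fixed} number of eigenpairs costs about $N$ operations and $N$ words of memory.

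The applications that motivate \cite{AKNOZ}, such as electronic structure and graph Laplacians, often need a number $k$ of eigenvectors that grows with $N$. Block methods such as LOBPCG \cite{Kny} then hold an $N\times k$ array $X$. Sketching \cite{NT,Gub,LL} and compression \cite{CKS} make orthogonalization cheaper, but the array remains. It takes $Nk$ words, and each later use of it,
\begin{equation}\label{e.transform}
 c\mapsto Xc\qquad\text{or}\qquad x\mapsto X^Tx,
\end{equation}
takes $Nk$ operations. For the Laplacian on a box, the fast Fourier transform does \eqref{e.transform} in $O(N\log N)$ operations with no array at all. We ask how much of this survives when nothing but the two routines is available.

Let a solver keep $M$ bits, and let each transform \eqref{e.transform} call the two routines $q$ times. Under the assumptions of Section~\ref{s.main}, and up to factors $N^{o(1)}$, the worst case is as follows.
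\begin{center}
\begin{tabular}{l|c|c|c}
columns of $X$ & trade-off & least $M+Nq$ & $k=N$\\ \hline
orthonormal basis of the invariant & $Mq^2\approx k^2$ & $N+(Nk)^{2/3}$ & $N^{4/3}$\\
\quad subspace, any spectrum & & & \\ \hline
individual eigenvectors, & $Mq\approx k^2$ & $N+k\sqrt N$ & $N^{3/2}$\\
\quad evenly spread spectrum & & &
\end{tabular}
\end{center}
In the first row each basis vector can also be confined to a spectral interval of any fixed length, so that $X$ approximately diagonalizes $A$. Our algorithms use polylogarithmic precision and no fast matrix multiplication, and they never form the $N\times k$ array.

The lower bound in the first row holds even if the spectral projector is itself a single call. Thus projecting onto a subspace can be much cheaper than providing orthonormal coordinates in it. The reason is that coordinates certify the exact dimension of the subspace, while products with the projector hardly detect it. The matching algorithm builds most of the basis from cheap filters and sparse random matrices, using only rough estimates of the dimension. Dense data are stored for about $k/q$ remaining vectors.

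Fast eigenvector transforms are known for special functions \cite{OWR} and for matrices with off-diagonal blocks of low rank \cite{VXCB}. For general graphs, sparse approximate factorizations are computed greedily in \cite{LGT}, and filtered random vectors are orthogonalized explicitly in \cite{PM}. We know of no earlier subquadratic bound for general sparse symmetric matrices, and of no lower bound for either row of the table.

The algorithm for the second row is closest to earlier work. It is a sketched block version of low-storage filter diagonalization \cite{WN,MT}. Block Krylov spaces with a sparse starting block are used in a similar way to represent inverses in \cite{EGGSV,PV}. Our lower bounds use rotational invariance as in the matrix-vector lower bounds of \cite{WWZ,SER,BHSW}, which allow no stored information. Stored bits are handled by running many tests at once, a device known from time-space trade-offs for discrete problems; see \cite{CGLQ}, and \cite{Yao,GM} for the discrete models.

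Section~\ref{s.main} states the results and eliminates the preconditioner. Sections~\ref{s.spread} and~\ref{s.general} give the two algorithms. Sections~\ref{s.low1} and~\ref{s.low2} give the two lower bounds and do not depend on the algorithms.

\section{Bounds on storage and work}\label{s.main}

We consider $Ax=\lambda x$ with a real symmetric positive semidefinite matrix $A$ of order $N$, scaled so that the wanted eigenvalues are those in $[0,1]$. We are given an integer $k\le N$ such that
\begin{equation}\label{e.count}
 A\text{ has at most $k$ eigenvalues in }[0,3].
\end{equation}
Eigenvalues are counted with multiplicity. The preconditioner satisfies the assumption of \cite{BDK,AKNOZ} for the shifted matrix,
\begin{equation}\label{e.prec}
 \big\|I-(A+I)^{1/2}\,T\,(A+I)^{1/2}\big\|\le\gamma<1 .
\end{equation}
It may be nonsymmetric and may change from one use to the next. A \emph{call} is one product of $A$ or $T$ with a vector. A pencil $Ax=\lambda Bx$ with $B=FF^T$ reduces to this setting if products with $F^{\pm1}$ and $F^{\pm T}$ are cheap, e.g., if $B$ is diagonal. Any symmetric matrix can be shifted and scaled so that $0\le A\le I$, and then \eqref{e.count} and \eqref{e.prec} hold with $k=N$ and $T=2I/3$.

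\begin{definition}\label{d.scheme}
A \emph{scheme} consists of a setup and two deterministic procedures $f$ and $g$. All three may read a common random seed, drawn independently of $A$. The setup writes a \emph{record} of $M$ bits. The procedures obtain information on $A$ only from the record and from calls. The record \emph{represents} a matrix $X$ with accuracy $\delta$ if
\[
 \|f(c)-Xc\|\le\delta\|c\|,\qquad \|g(x)-X^Tx\|\le\delta\|x\|\qquad\text{for all }c,\ x .
\]
A \emph{transform} is one evaluation of $f$ or $g$.
\end{definition}

For the upper bounds we fix $\gamma<1$ and an arbitrary constant $\nu$, and assume
\[
 \|A\|\le N^\nu,\qquad \delta=N^{-\nu},\qquad (\log N)^{-\nu}\le\varepsilon\le1 .
\]
We write $a\lesssim b$ for $a\le N^{o(1)}b$ as $N\to\infty$, where the $o(1)$ depends only on $\gamma$ and $\nu$. All numbers have $O(\log^2N)$ bits, and calls are assumed correct to this precision. Hence the bounds hold for bit operations as well as arithmetic ones.

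\begin{theorem}\label{t.general}
Assume \eqref{e.count} and \eqref{e.prec}, and let $1\le q\le k$. There is a scheme that, with probability $1-o(1)$, chooses $\Lambda\in[1,1+\varepsilon]$, divides $[0,\Lambda]$ into intervals of length at most $\varepsilon$, and represents with accuracy $\delta$ a matrix $X=[X_1,X_2,\dots]$, where $X_j$ is an orthonormal basis of the spectral subspace of $A$ for the $j$th interval. Its costs are:
\begin{itemize}
\item the record has $M\lesssim k^2/q^2$ bits;
\item a transform takes $\lesssim q$ calls and $\lesssim Nq+k^2/q^2$ further operations;
\item the setup takes $\lesssim k$ calls and $\lesssim Nk+k^3/q^3$ further operations;
\item the total memory, including the seed and the setup, is $\lesssim N+k^2/q^2$.
\end{itemize}
\end{theorem}

In particular, $\|AX-X\Theta\|\le\varepsilon$ for the diagonal matrix $\Theta$ of the midpoints of the intervals. The next theorem reduces this residual to $\delta$.

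\begin{theorem}\label{t.spread}
Assume \eqref{e.prec}, let $1\le q,b\le N$, and suppose that every subinterval of $[0,3]$ of length $1/q$ contains at most $b$ eigenvalues of $A$. There is a scheme that, with probability $1-o(1)$, chooses $\Lambda\in[1,1+1/q]$, represents with accuracy $\delta$ an orthonormal basis $X$ of the spectral subspace for $[0,\Lambda]$, and records a diagonal matrix $\Theta$ with
\begin{equation}\label{e.res}
 \|AX-X\Theta\|\le\delta .
\end{equation}
The record has $M\lesssim qb^2$ bits. A transform takes $\lesssim q$ calls and $\lesssim Nq+qb^2$ further operations. The setup takes $\lesssim qb$ calls and $\lesssim Nqb+qb^3$ further operations. The total memory is $\lesssim N+qb^2$.
\end{theorem}

We call the spectrum \emph{evenly spread at scale $1/q$} if this hypothesis holds with a known $b\lesssim k/q$. Then $M\lesssim k^2/q$. For $q=1$ this is no restriction. For $k=N$ it holds at all scales $1/q\ge1/N$, with probability $1-o(1)$, once independent numbers uniform in $[0,\varepsilon]$ are added to the diagonal. Indeed, an interval of length $w$ then contains $j$ or more eigenvalues with probability at most $O(Nw/\varepsilon)^j/j!$; see \cite{CGK}.

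In the lower bounds the procedures are arbitrary measurable adaptive algorithms with exact real arithmetic, and the setup may know $A$ completely. We take $0\le A\le4I$ and $T=I/3$, so that $\gamma=2/3$. Any smaller fixed $\gamma>0$ is reached by a polynomial in $A$ of bounded degree, which only changes the constants.

\begin{theorem}\label{t.lower}
There are absolute constants $k_0$ and $\nu_0$ with the following property. Let $k_0\le k\le N$ and $\delta\le k^{-\nu_0}$. Consider a scheme with $M$ bits and at most $q\ge1$ calls per transform.
\begin{enumerate}
\item[\rm(a)] Suppose that for every $A$ with $\lfloor k/2\rfloor$ eigenvalues equal to $0$ and the others equal to $4$, the scheme represents some orthonormal basis of the null space with accuracy $\delta$ and with probability at least $1/2$. Then
\[
 M\ge\lfloor k/(32q)\rfloor^2 .
\]
\item[\rm(b)] Consider the matrices $A$ with at most $k$ eigenvalues in $[0,1]$, at most $\log k$ of them in any interval of length $1/k$, and the other eigenvalues equal to $4$. Suppose that for each of them, with probability at least $1/2$, the scheme represents an orthonormal basis $X$ of the spectral subspace for $[0,1]$ with accuracy $\delta$ and records a diagonal $\Theta$ satisfying \eqref{e.res}. Then
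\[
 M\ge k\lfloor k/(8q)\rfloor .
\]
\end{enumerate}
\end{theorem}

In part (a) every function of $A$ costs one call, so exact shifted inverses would not help.

\begin{corollary}\label{c.opt}
Assume \eqref{e.count} and \eqref{e.prec}, and let a call cost $\lesssim N$ operations. After a setup of $\lesssim Nk$ operations, the total memory and the work per transform are
\[
 \lesssim N+(Nk)^{2/3}\ \text{ in Theorem~\ref{t.general}},\qquad
 \lesssim N+k\sqrt N\ \text{ in Theorem~\ref{t.spread}}.
\]
The second bound assumes a spectrum evenly spread at scale $1/\lceil k/\sqrt N\rceil$. Conversely, for every scheme in Theorem~\ref{t.lower}(a) or (b), the sum $M+Nq$ is at least a constant multiple of the first or the second expression, respectively.
\end{corollary}

\begin{proof}
For the upper bounds take $q=\lceil(k^2/N)^{1/3}\rceil$ and $q=\lceil k/\sqrt N\rceil$. The converse is clear if $q>k/64$. Otherwise $M\ge k^2/(64q)^2$ or $M\ge k^2/(16q)$, and we minimize $M+Nq$ over $q\ge1$.
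\end{proof}

The first step of both algorithms removes $T$ from the discussion. Put
\[
 H=(A+I)^{-1},\qquad p=\lceil\log^2N\rceil .
\]
A quantity is \emph{negligible} if it is at most $2^{-cp}$ for a constant $c>0$ and all large $N$. It stays negligible when multiplied by $N^{O(1)}$, and it is eventually smaller than $\delta$. By \eqref{e.prec}, the Richardson step $y\leftarrow y+T(x-(A+I)y)$ reduces the $(A+I)$-norm of the error by the factor $\gamma$. Hence a product $Hx$ with error $2^{-p}\|x\|$ costs $O(p/(1-\gamma))\lesssim1$ calls.

The map $\mu=1/(1+\lambda)$ takes $[0,3]$ onto $[1/4,1]$ and $[0,1]$ onto $[1/2,1]$. It shortens subintervals of $[0,3]$ by a factor of at most $16$. Moreover,
\[
 AX-X(\Theta^{-1}-I)=-H^{-1}(HX-X\Theta)\Theta^{-1},
\]
so negligible residuals for $H$ in this range give negligible residuals for $A$. We therefore work with $H$ in Sections~\ref{s.spread} and~\ref{s.general}.

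\begin{lemma}\label{l.filter}
Let $J\subset[0,2]$ be an interval and $N^{-3}\le w\le1$. There is a function $0\le\phi\le1$, equal to $1$ on $J$ and to $0$ at distance $w$ or more from $J$, such that
\begin{equation}\label{e.series}
 \Big\|\phi(H)-\sum_{|t|\le D}\hat\phi(t)e^{itH}\Big\|\le2^{-p}N^{O(1)},\qquad D=\lceil4p/w\rceil .
\end{equation}
A product with $\phi(H)$ to this accuracy needs $O(p^2/w)$ products with $H$ and $O(1)$ vectors of memory.
\end{lemma}

\begin{proof}
Convolve the indicator of the $w/2$-neighborhood of $J$ with $p$ copies of the uniform density on $[-w/(2p),w/(2p)]$. The Fourier coefficients of the $2\pi$-periodic extension are explicit and satisfy $|\hat\phi(t)|\le(2p/(w|t|))^p$, which gives \eqref{e.series}. Apply $e^{\pm iH}$ by $O(p)$ terms of its Taylor series, and evaluate the sum by Horner's rule. Since $e^{iH}$ is unitary, the errors of the steps accumulate only polynomially.
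\end{proof}

We call $\phi$ the \emph{filter for $J$ of width $w$}.

We also use sparse subspace embeddings \cite{Coh}. For $b\le N$ there is a random $m\times N$ matrix $S$, with $m=O(b\log N)$ and with $O(\log N)$ nonzero entries of modulus at most $1$ per column, such that for any fixed subspace $\mathcal U$ of dimension at most $b$,
\begin{equation}\label{e.embed}
 \tfrac12\|x\|^2\le\|Sx\|^2\le\tfrac32\|x\|^2\qquad\text{for all }x\in\mathcal U
\end{equation}
with probability at least $1-N^{-3}$.

\section{The special case of an evenly spread spectrum: proof of Theorem~\ref{t.spread}}\label{s.spread}

We first treat one window of the spectrum. Its eigenvectors can be written as a filter applied to $S^TC$, where the small matrix $C$ is computed from small matrices alone. The proof starts from the regularized Nystr\"om approximation; cf.\ \cite{EM}.

\begin{lemma}\label{l.window}
Let the endpoints of $J$ be at distance at least $N^{-4}$ from the spectrum of $H$. Let $G=\phi(H)$ for a filter $\phi$ for $J$, let $\rank G\le b$, and let $S$ satisfy \eqref{e.embed} on $\range G$. Suppose that
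\[
 W_1=SGS^T,\qquad W_2=SG^2S^T,\qquad W_3=SGHGS^T
\]
are known with errors $2^{-p}N^{O(1)}$. In $\lesssim b^3$ operations one can compute a matrix $C$ with $\|C\|\le2^{p/10}$ and a diagonal $\Theta$ such that
\[
 GS^TC-X_J\qquad\text{and}\qquad HX_J-X_J\Theta
\]
are negligible, for some orthonormal basis $X_J$ of the spectral subspace of $H$ for $J$.
\end{lemma}

\begin{proof}
Put $\tau=2^{-p/10}$, $R=(W_1+\tau I)^{-1/2}$, and $Z=GS^TR$. By \eqref{e.embed} we have $G^{1/2}S^TSG^{1/2}\ge G/2$, and therefore
\[
 0\le G-ZZ^T=\tau\,G^{1/2}\big(G^{1/2}S^TSG^{1/2}+\tau I\big)^{-1}G^{1/2}\le2\tau I .
\]
Diagonalize the $m\times m$ matrix $Z^TZ=RW_2R$. Choose $\vartheta\in[1/3,2/3]$ at distance at least $1/(6m+6)$ from its eigenvalues. Let $C_1$ consist of the unit eigenvectors with eigenvalues above $\vartheta$, each divided by the square root of its eigenvalue. Then $ZC_1$ is an orthonormal basis of the spectral subspace of $ZZ^T$ above $\vartheta$.

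By the Davis--Kahan theorem \cite{DK}, $ZC_1$ is negligibly close to an orthonormal basis $V$ of the spectral subspace of $G$ above $\vartheta$. This subspace is $H$-invariant, and it contains the spectral subspace for $J$ because $\phi=1$ on $J$. Hence $C_1^TRW_3RC_1$ is negligibly close to $V^THV$, whose eigenvalues are eigenvalues of $H$ and include all those in $J$. Diagonalize the former matrix, and let $\Theta$ and $C_2$ hold its eigenvalues in $J$ and their eigenvectors. The endpoints of $J$ are separated from the spectrum, so a second use of the Davis--Kahan theorem proves the claim for $C=RC_1C_2$. Its norm is at most $\sqrt{3/\tau}$.

The errors in the data change $RW_2R$ and $RW_3R$ by at most $\tau^{-2}2^{-p}N^{O(1)}$, which is negligible. So are the errors of a backward stable dense eigensolver \cite{GVL} with $O(p)$ bits. Both gaps used above are at least $N^{-O(1)}$, so these errors do not affect the conclusion.
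\end{proof}

Theorem~\ref{t.spread} needs about $q$ windows, each with a filter of degree about $q$. Treating them one at a time would cost $q^2$ calls per transform. We avoid this by taking the filters to be translates of each other.

\begin{proof}[Proof of Theorem~\ref{t.spread}]
Let $L$ be the least power of two with $w=2\pi/L\le1/(48q)$. Draw $e_0$ uniformly from $[1/2-w,1/2]$, and cover $[e_0,1]$ by $O(q)$ windows $J_j=[e_0+jw,e_0+(j+1)w)$, $j\ge0$. Then $\Lambda=1/e_0-1$ lies in $[1,1+1/q]$. With probability $1-O(N^{-3}/w)$, all endpoints are at distance at least $N^{-4}$ from the spectrum.

Let $\phi_j(\mu)=\phi_0(\mu-jw)$ be the filter for $J_j$ of width $w$. Its support corresponds to an interval of length at most $48w\le1/q$ in $[0,3]$, so $\rank\phi_j(H)\le b$. With probability $1-O(qN^{-3})$, one matrix $S$ satisfies \eqref{e.embed} on the ranges of all $\phi_j(H)$.

The setup computes the $m\times m$ matrices
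\begin{equation}\label{e.moments}
 Se^{itH}S^T,\qquad SHe^{itH}S^T,\qquad |t|\le2D,
\end{equation}
where $D\lesssim q$ is as in \eqref{e.series}. It takes one column of $S^T$ at a time. This needs $\lesssim qb$ calls, $\lesssim Nqb$ operations, and memory $\lesssim N+qb^2$.

By \eqref{e.series} and its square, each of $W_1,W_2,W_3$ for the window $J_j$ is a linear combination of the matrices \eqref{e.moments}. The coefficients depend on $j$ only through the factor $e^{-2\pi ijt/L}$. Hence $O(m^2)$ fast Fourier transforms give these matrices for all windows. Lemma~\ref{l.window} then yields $C_j$ and $\Theta_j$ for all $j$ in $\lesssim qb^3$ operations. They form the record, of $\lesssim qb^2$ bits.

The matrix $X=[X_{J_0},X_{J_1},\dots]$ has orthonormal columns, since the windows are disjoint, and its residual is negligible. Split $c$ into the corresponding parts $c_j$. Up to a negligible multiple of $\|c\|$,
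\begin{equation}\label{e.synth}
 Xc=\sum_j\phi_j(H)S^TC_jc_j=\sum_{|t|\le D}\hat\phi_0(t)\,e^{itH}S^Td_t,\qquad
 d_t=\sum_je^{-2\pi ijt/L}C_jc_j .
\end{equation}
The short vectors $d_t$ cost $\lesssim qb^2$ operations, by $m$ fast Fourier transforms. Horner's rule evaluates the sum over $t$ with $\lesssim q$ calls and $\lesssim Nq$ operations, and we take the real part. To apply $X^T$, compute $Se^{itH}x$ for $|t|\le D$, obtain all vectors $S\phi_j(H)x$ by fast Fourier transforms, and multiply them by $C_j^T$. The cost is the same.
\end{proof}

\section{The general case of an arbitrary spectrum: proof of Theorem~\ref{t.general}}\label{s.general}

A single window may now contain almost all $k$ eigenvalues, so that Lemma~\ref{l.window} would store $k^2$ numbers. Instead we fill the subspace in stages. Each stage shrinks a bound on the missing dimension by a factor $\eta$, raises the cost of a transform by a factor of about $1/\eta$, and stores one integer. We take
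\[
 \eta=2^{-\lceil\sqrt{\log_2N}\,\rceil},
\]
so that $1/\eta\lesssim1$, while $1/\eta$ exceeds every fixed power of $\log N$ for large $N$.

The exponent in the theorem depends on having a sparse, nearly square random matrix with condition number $O(1/\eta)$. We obtain it from universality, as is done for subspace embeddings in \cite{CDDR}.

\begin{lemma}\label{l.sparse}
Let $\eta^{-8}\le r\le N$ and $s=\eta^{-7}$. Let $\Omega\in\R^{N\times m}$ have independent entries, equal to $s^{-1/2}$ and to $-s^{-1/2}$ with probability $s/(2r)$ each, and to $0$ otherwise. Let $V\in\R^{N\times d}$ be a fixed matrix with orthonormal columns, where $m+\eta r/4\le d\le r$. With probability $1-O(1/N)$, all $m$ singular values of $V^T\Omega$ lie in $[\eta/10,3]$.
\end{lemma}

\begin{proof}
We use the spectrum universality theorem of Brailovskaya and van Handel \cite{BvH}. Let $\mathsf Z$ be a symmetric matrix of order $n$ that is a fixed matrix plus a sum of independent centered symmetric matrices of norm at most $\rho$. Put $\bar{\mathsf Z}=\mathsf Z-\mathbb E\mathsf Z$ and
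\[
 \sigma^2=\|\mathbb E\bar{\mathsf Z}^2\|,\qquad
 \sigma_*^2=\sup_{\|u\|=\|v\|=1}\mathbb E|u^*\bar{\mathsf Z}v|^2 .
\]
Compare $\mathsf Z$ with an independent Gaussian matrix whose entries have the same means and covariances. With probability at least $1-ne^{-t}$, the Hausdorff distance of the two spectra is at most an absolute constant times
\begin{equation}\label{e.univ}
 \sigma_*t^{1/2}+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t .
\end{equation}

We apply this to
\[
 \mathsf Z=\begin{bmatrix}\eta I_m&\Omega^TV\\ V^T\Omega&-\eta I_d\end{bmatrix},
\]
with one summand for each entry of $\Omega$. Then $\rho\le\eta^{7/2}$, $\sigma\le1$, and $\sigma_*\le2r^{-1/2}\le2\eta^4$. For $t=3\log N$ the quantity \eqref{e.univ} is $o(\eta)$. The eigenvalues of $\mathsf Z$ are $-\eta$ and $\pm(\eta^2+s_i^2)^{1/2}$, where $s_i$ are the singular values of $V^T\Omega$.

In the Gaussian model, $V^T\Omega$ is replaced by a $d\times m$ matrix with independent $\mathcal N(0,1/r)$ entries. With probability at least $1-2N^{-2}$, its singular values lie between the two numbers $(\sqrt d\pm(\sqrt m+2\sqrt{\log N}))/\sqrt r$; see \cite{DS}. Since $\sqrt d-\sqrt m\ge\eta\sqrt r/8$, they lie in $[\eta/9,5/2]$ for large $N$. A positive eigenvalue of $\mathsf Z$ is at least $\eta$, so it is within $o(\eta)$ of a positive eigenvalue of the Gaussian model. This gives $\eta/10\le s_i\le3$.
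\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.general}]
\emph{Step 1: the cuts.}
Draw $e_0$ uniformly from $[1/2-\varepsilon/16,1/2]$, and cut at the points $e_0+j\varepsilon/16$, $j\ge0$, until $1$ is passed. This defines $\Lambda=1/e_0-1$ and the intervals of the theorem. For $w\le1/16$, the expected number of eigenvalues of $H$ within $w$ of a cut is at most $32kw/\varepsilon$, by \eqref{e.count}. Put $K=64\varepsilon^{-1}\log^2N$. Markov's inequality for the $O(\log N)$ dyadic values of $w$ shows that, with probability $1-o(1)$,
\begin{equation}\label{e.cuts}
 \text{at most $Kkw$ eigenvalues lie within $w$ of a cut, for all }N^{-2}\le w\le\tfrac1{16}.
\end{equation}
In particular, no eigenvalue lies within $N^{-2}$ of a cut.

There are $O(1/\varepsilon)\lesssim1$ intervals, and their spectral subspaces are mutually orthogonal. It thus suffices to treat one interval $J=[e,e')$. Let $P$ be its spectral projector, and let $P(w)$ be the spectral projector for $[e+w,e'-w]$.

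\emph{Step 2: the stages.}
Put
\[
 r_l=k\eta^l,\qquad w_l=\eta^l/(100K),\qquad b=\lceil\max\{k/q,\eta^{-8}\}\rceil\lesssim k/q .
\]
We construct matrices $Q_l$ with orthonormal columns such that
\begin{equation}\label{e.inv}
 \range Q_l\subset\range P(w_l),\qquad d_l:=\rank(P-Q_lQ_l^T)\le r_l .
\end{equation}
The matrix $Q_0$ has no columns. We stop at the first $l=\ell$ with $r_\ell\le b$. Then $\ell\le\sqrt{\log_2N}$ and $\eta^{-\ell}\le q/\eta$.

Let $l<\ell$. Take the filter $\chi$ for $[e+2w_{l+1},e'-2w_{l+1}]$ of width $w_{l+1}$, and put $G=\chi(H)-Q_lQ_l^T$. Since $2w_{l+1}\le w_l$, we have $\chi(H)Q_l=Q_l$. Hence $GQ_l=0$ and
\begin{equation}\label{e.sandwich}
 P(2w_{l+1})-Q_lQ_l^T\le G^2\le G\le P-Q_lQ_l^T .
\end{equation}
Both outer terms are orthogonal projectors. Let $d$ be the rank of the left one. By \eqref{e.cuts},
\[
 d\le\tr G\le d_l\le d+r_{l+1}/50 .
\]

Estimate the trace by $\hat d=z^TGz$, with a vector $z$ of random signs \cite{Hut}. The variance is at most $2\|G\|_F^2\le2r_l$. Since $r_l>\eta^{-8}$, Chebyshev's inequality gives $|\hat d-\tr G|\le r_{l+1}/50$ with probability $1-O(\eta^6)$. Put
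\[
 m=\max\{0,\lfloor\hat d-r_{l+1}/2\rfloor\}.
\]
Then $d_l-m\le(1/2+1/25)r_{l+1}+1\le r_{l+1}$. If $m=0$, we keep $Q_{l+1}=Q_l$.

If $m>0$, then $d-m\ge(1/2-1/25)r_{l+1}\ge\eta r_l/4$. Take a new matrix $\Omega$ as in Lemma~\ref{l.sparse}, with $r=r_l$. It consists of the first $m$ columns of an $N\times\lfloor r_l\rfloor$ matrix in the seed, which has at most $2Ns\lesssim N$ nonzero entries with probability $1-O(1/N)$. Apply the lemma to orthonormal bases of the ranges of the two projectors in \eqref{e.sandwich}. For $F=G\Omega$ this gives
\begin{equation}\label{e.cond}
 (\eta^2/100)I\le F^TF\le9I .
\end{equation}
We set
\[
 Q_{l+1}=\big[\,Q_l,\ F(F^TF)^{-1/2}\,\big].
\]
The new columns are orthonormal and lie in $\range G$. They are therefore orthogonal to $Q_l$ and lie in $\range P(w_{l+1})$. Since $d_{l+1}=d_l-m$, condition \eqref{e.inv} holds for $l+1$. Only the integer $m$ enters the record. The failure probabilities of all stages and intervals add up to $o(1)$.

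\emph{Step 3: the cost of the stages.}
Count a product with $H$, with $\Omega$ or $\Omega^T$, or a vector update as one step. Each step takes $\lesssim1$ calls and $\lesssim N$ operations. Let $\kappa_l$ steps suffice to apply $Q_l$ or $Q_l^T$, with $\kappa_0=0$. A product with $G$ takes $2\kappa_l+O(p^2K\eta^{-l-1})$ steps. By \eqref{e.cond}, a Chebyshev expansion of degree $O(p/\eta)$ approximates $(F^TF)^{-1/2}$ within $2^{-p}$. Thus, with an absolute constant $c\ge1$,
\[
 \kappa_{l+1}\le\frac{cp}\eta\big(\kappa_l+p^2K\eta^{-l-1}\big),
 \qquad\text{whence}\qquad
 \kappa_\ell\le\ell\Big(\frac{cp}\eta\Big)^{\ell}\frac{p^2K}\eta\lesssim q .
\]
The last bound uses $(cp)^\ell=N^{o(1)}$ and $\eta^{-\ell}\le q/\eta$. The recursion keeps $O(\ell+1)$ long vectors.

The matrices $Q_l$ are defined by exact filters and exact square roots. Let $\epsilon_l$ bound the relative error of the computed products with $Q_l$ and $Q_l^T$. The Chebyshev recurrence amplifies the errors of its steps at most polynomially in the degree, so $\epsilon_{l+1}\le N^{O(1)}(\epsilon_l+2^{-p})$. Therefore $\epsilon_\ell\le2^{O(\log^{3/2}N)-p}$ is negligible.

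\emph{Step 4: the projector $P$.}
Draw $w$ uniformly from $[1/(4Kq),1/(2Kq)]$, and let $\chi$ be the filter for $J$ of width $w$. It differs from the indicator of $J$ only on $J_-=[e-w,e)$ and $J_+=[e',e'+w)$. With probability $1-O(1/N)$, the endpoints of $J_\pm$ are at distance at least $N^{-4}$ from the spectrum. The filters for $J_\pm$ of width $w$ are supported within $2w$ of a cut, so by \eqref{e.cuts} they give matrices of rank at most $b$. Lemma~\ref{l.window}, with a new $S$, provides bases $X_\pm$ and diagonal matrices $\Theta_\pm$.

We have $\|e^{itH}X_\pm-X_\pm e^{it\Theta_\pm}\|\le|t|\,\|HX_\pm-X_\pm\Theta_\pm\|$. Together with the Fourier series of $\chi$, this shows that, up to a negligible error,
\[
 P=\chi(H)-X_-\chi(\Theta_-)X_-^T-X_+\chi(\Theta_+)X_+^T .
\]
So $\lesssim b^2$ stored bits allow us to apply $P$ with $\lesssim q$ calls and $\lesssim Nq+b^2$ operations. This expensive projector is not used inside the recursion of Step~2.

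\emph{Step 5: the remaining columns.}
The projector $P'=P-Q_\ell Q_\ell^T$ has rank at most $b$, and a product with it obeys the same cost bound. Take a new $S$ satisfying \eqref{e.embed} on $\range P'$. Then $SP'S^T$ has exactly $\rank P'$ nonzero eigenvalues, all in $[1/2,3/2]$. Let $C$ consist of the corresponding unit eigenvectors, each divided by the square root of its eigenvalue. The gap at zero is at least $1/2$, so negligible errors remain negligible. The matrix
\[
 X_J=\big[\,Q_\ell,\ P'S^TC\,\big]
\]
is an orthonormal basis of $\range P$.

The record has $\lesssim b^2$ bits, and a transform takes $\lesssim q$ calls and $\lesssim Nq+b^2$ operations. The setup consists of $\lesssim b$ products of at most this cost, made one at a time, and of $\lesssim b^3$ dense operations. Since $b\lesssim k/q$, all bounds follow.
\end{proof}

\section{Sharpness for invariant subspaces: proof of Theorem~\ref{t.lower}(a)}\label{s.low1}

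Put $r=\lfloor k/2\rfloor$ and $A=\diag(4(I-P),4I)$, where $P$ is an orthogonal projector on $\R^{2r}$. A call is simulated by one product with $P$. We discard the other $N-2r$ coordinates, so that the procedures become maps $f:\R^r\to\R^{2r}$ and $g:\R^{2r}\to\R^r$. We shall also run them with projectors of the wrong rank. In that case we stop them after $q$ calls and assign the output $0$ if there is none.

We design a test that correct procedures pass, and that no pair of maps is likely to pass if the rank of $P$ is less than $r$. Let $h=1/(10r)$. Draw independent standard Gaussian vectors $c\in\R^r$ and $z\in\R^{2r}$, and compute
\[
 u=Pf(c),\qquad y=u+hPz .
\]
The test is \emph{passed} if
\begin{equation}\label{e.test}
 \|y\|^2\le\|c\|^2+2\qquad\text{and}\qquad\|g(y)-c\|^2\le\|y-u\|^2+2h^2 .
\end{equation}
It uses at most $2q+2\le4q$ products with $P$. The test sends a Gaussian source through a Gaussian channel, for which plain linear transmission is known to be exactly optimal \cite{Gob}. This is why the next lemma loses no factor exponential in $r$.

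\begin{lemma}\label{l.test}
{\rm(i)} Let $f$ and $g$ represent an orthonormal basis $Q\in\R^{2r\times r}$ of $\range P$ with accuracy $\delta\le h^2/2$. Then the test is passed whenever $\|c\|,\|z\|\le2\sqrt r$.

{\rm(ii)} If $\rank P=r-j$, then any measurable maps $f$ and $g$ pass the test with probability at most $e^2h^j$.
\end{lemma}

\begin{proof}
(i) Since $PQ=Q$, we have $\|u-Qc\|\le\delta\|c\|$. Thus $\|y\|-\|c\|\le4h\sqrt r$ and $\|y\|+\|c\|\le5\sqrt r$, so $\|y\|^2-\|c\|^2\le20hr=2$. Further,
\[
 g(y)-c=(g(y)-Q^Ty)+Q^T(y-u)+Q^T(u-Qc)
\]
gives $\|g(y)-c\|\le\|y-u\|+5\delta\sqrt r$. As $\|y-u\|\le2h\sqrt r$, we obtain
\[
 \|g(y)-c\|^2-\|y-u\|^2\le20h\delta r+25\delta^2r\le2h^2 .
\]

(ii) The pair $(c,y)$ has the density
\[
 (2\pi)^{-r/2}(2\pi h^2)^{-(r-j)/2}\exp\Big(-\frac{\|c\|^2}2-\frac{\|y-Pf(c)\|^2}{2h^2}\Big)
\]
on $\R^r\times\range P$. On the set \eqref{e.test}, the exponential is at most
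\[
 e^2\exp\Big(-\frac{\|y\|^2}2-\frac{\|c-g(y)\|^2}{2h^2}\Big).
\]
Integrate this bound first over all $c$ and then over all $y$. The two integrals contribute $(2\pi h^2)^{r/2}$ and $(2\pi)^{(r-j)/2}$, and the total is $e^2h^j$.
\end{proof}

Next we show that a change of rank is hard to detect. Let $\Pr_\rho$ refer to a uniformly random projector of rank $\rho$ on $\R^{2r}$.

\begin{lemma}\label{l.rank}
Let $r\ge4$ and $j,m\le r/4$. Let the event $E$ be decided by a randomized algorithm that makes at most $m$ adaptive products with $P$. Then
\[
 {\Pr}_r(E)^2\le e^{j^2}\,{\Pr}_{r-j}(E).
\]
\end{lemma}

\begin{proof}
We may assume that exactly $m$ products are made. We maintain the following situation after $i$ products. The algorithm knows $P$ on an invariant subspace $\mathcal W_i$ of dimension $2i$, and conditionally on all it has seen, $P$ restricted to $\mathcal W_i^\perp$ is uniform of rank $\rho-i$.

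The next vector may be replaced by its normalized component $v$ in $\mathcal W_i^\perp$. If that component vanishes, take any unit vector there. Then
\[
 Pv=\beta_iv+\sqrt{\beta_i(1-\beta_i)}\,v',
\]
where $\beta_i$ has the beta distribution with parameters $(\rho-i)/2$ and $(2r-\rho-i)/2$, and $v'$ is an independent uniform unit vector orthogonal to $\mathcal W_i$ and $v$. The plane spanned by $v$ and $v'$ is invariant, and $P$ has rank one on it. Add this plane to $\mathcal W_i$. The conditional law of $P$ is invariant under all rotations of $\mathcal W_{i+1}^\perp$, which restores the situation.

Only the laws of the $\beta_i$ depend on $\rho$, and they do not depend on the past. Put $a=(r-i)/2$. Let $\pi_i$ and $\pi_i'$ be the beta densities with parameters $(a,a)$ and $(a-j/2,a+j/2)$. The likelihood ratio of the observations is $\prod_i\pi_i(\beta_i)/\pi_i'(\beta_i)$. By the Cauchy--Schwarz inequality,
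\[
 {\Pr}_r(E)^2\le{\Pr}_{r-j}(E)\prod_{i<m}\int_0^1\frac{\pi_i^2}{\pi_i'},\qquad
 \int_0^1\frac{\pi_i^2}{\pi_i'}=\Big(\frac{\Gamma(a+j/2)\,\Gamma(a-j/2)}{\Gamma(a)^2}\Big)^2 .
\]
We have $a-j/2\ge r/4$, and $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. Hence each integral is at most $e^{4j^2/r}$, and their product is at most $e^{j^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lower}(a)]
Let $t=\lfloor k/(32q)\rfloor$, which we may assume positive. Run $t$ independent tests. They use at most $4qt\le r/4$ products. Fix a seed for which the scheme succeeds with $\Pr_r$-probability at least $1/2$. For large $k$ and $\nu_0\ge3$ we have $\delta\le h^2/2$. Also, with probability at least $1/2$, all Gaussian vectors in the tests have norm at most $2\sqrt r$. By Lemma~\ref{l.test}(i), with probability at least $1/4$ some record passes all tests.

Now fix one of the $2^M$ records. For each $P$ of rank $r-t$, the procedures are then fixed maps. By Lemma~\ref{l.test}(ii), they pass all tests with probability at most $(e^2h^t)^t$. By Lemma~\ref{l.rank} with $j=t$, the $\Pr_r$-probability that this record passes all tests is at most
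\[
 \big(e^{t^2}(e^2h^t)^t\big)^{1/2}\le(e^3h)^{t^2/2}\le8^{-t^2}
\]
for large $k$. Thus $1/4\le2^M8^{-t^2}$, and $M\ge3t^2-2\ge t^2$.
\end{proof}

\section{Sharpness for individual eigenvectors: proof of Theorem~\ref{t.lower}(b)}\label{s.low2}

Put $t=\lfloor k/(8q)\rfloor$, which we may assume positive, and $n=8tq$. Then $k/2\le n\le k$. We ask the scheme for $t$ sums of eigenvectors, which takes at most $n/8$ calls. We show that these sums still depend on at least $nt/4$ parameters of the matrix that the calls have not revealed.

Define $C\in\R^{n\times t}$ by $C_{bi}=1$ if $b\equiv2i-1\pmod{2t}$, and $C_{bi}=0$ otherwise. Let a symmetric matrix have simple eigenvalues $\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $U=[u_1,\dots,u_n]$. The derivative of $U$ in a symmetric direction $Z$ is $U\,\Xi(Z)$, where
\[
 \Xi(Z)_{ab}=\frac{u_a^TZu_b}{\lambda_b-\lambda_a}\quad(a\ne b),\qquad \Xi(Z)_{aa}=0 .
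\]

\begin{lemma}\label{l.jacobian}
Let the eigenvalues lie in $[0,1]$ and have gaps at least $n^{-3}$. Let $\mathcal V\subset\R^n$ be a subspace of dimension at most $n/8$, and let $\mathcal Z$ be the space of symmetric matrices that vanish on $\mathcal V$. Then the map $Z\mapsto\Xi(Z)C$ on $\mathcal Z$ has at least $nt/4$ singular values of size at least $n^{-6}$, with respect to Frobenius norms.
\end{lemma}

\begin{proof}
Choose coordinates with $U=I$. For an even index $a$ and a vector $y$ supported on odd indices, define $R_ay\in\R^t$ by
\[
 (R_ay)_i=\sum_{b\equiv2i-1\ (\mathrm{mod}\ 2t)}\frac{y_b}{\lambda_b-\lambda_a}.
\]
Row $a$ of $\Xi(Z)C$ is $R_a$ applied to the odd part of row $a$ of $Z$.

Stack the maps $R_a$ for all $a$ in one even residue class modulo $2t$. Up to permutations, the result is block diagonal with $t$ square Cauchy blocks $[1/(\xi_\alpha-\zeta_\beta)]$. In each block the nodes $\xi$ and $\zeta$ interlace, since they come from two residue classes. By Cauchy's formula, the entries of the inverse block have the moduli
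\[
 \frac1{|\xi_\alpha-\zeta_\beta|}\cdot
 \frac{\prod_{\beta'}|\xi_\alpha-\zeta_{\beta'}|}{\prod_{\alpha'\ne\alpha}|\xi_\alpha-\xi_{\alpha'}|}\cdot
 \frac{\prod_{\alpha'}|\zeta_\beta-\xi_{\alpha'}|}{\prod_{\beta'\ne\beta}|\zeta_\beta-\zeta_{\beta'}|}.
\]
In the second fraction, pair each $\xi_{\alpha'}$ with its neighbor $\zeta_{\beta'}$ on the side of $\xi_\alpha$. Every pair contributes less than $1$, and the one unpaired factor is at most $1$. The third fraction is treated in the same way. So the entries of the inverse are at most $n^3$ in modulus, and
\begin{equation}\label{e.stack}
 \sum_{a\text{ in the class}}\|R_ay\|^2\ge n^{-8}\|y\|^2 .
\end{equation}

Let $\mathcal X$ and $\mathcal Y$ consist of the vectors in $\mathcal V^\perp$ supported on the even and on the odd indices, respectively. Both have dimension at least $3n/8$. Let $\mathcal Y_a\subset\mathcal Y$ be spanned by the right singular vectors of $R_a|_{\mathcal Y}$ with singular values at least $n^{-5}$. Then $\dim\mathcal Y_a\le t$. A nonzero vector of $\mathcal Y$ orthogonal to all $\mathcal Y_a$ of one class would violate \eqref{e.stack}. Summing over the $t$ classes, we get
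\[
 \sum_{a\text{ even}}\dim\mathcal Y_a\ge3nt/8 .
\]

In a basis matrix of $\mathcal X$, choose a square submatrix with the largest absolute determinant, and let $\mathcal A$ be its set of rows. By Cramer's rule, $\mathcal X$ has a basis $x_a$, $a\in\mathcal A$, with entries of modulus at most $1$, whose restriction to $\mathcal A$ is the standard basis. At most $n/8$ even indices are missing from $\mathcal A$. Therefore the matrices
\[
 Z=\sum_{a\in\mathcal A}\big(x_ay_a^T+y_ax_a^T\big),\qquad y_a\in\mathcal Y_a,
\]
depend on at least $3nt/8-nt/8=nt/4$ parameters. They belong to $\mathcal Z$, and row $a\in\mathcal A$ of $Z$ is $y_a^T$. So they form a subspace of dimension at least $nt/4$, on which
\[
 \|\Xi(Z)C\|_F\ge n^{-5}\Big(\sum_{a\in\mathcal A}\|y_a\|^2\Big)^{1/2}\ge n^{-6}\|Z\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lower}(b)]
Take $A=\diag(A_n,4I)$ with $A_n=I/2+W/5$. Here $W$ is a symmetric Gaussian matrix of order $n$ with density proportional to $\exp(-n\tr W^2/4)$. Call $A_n$ \emph{regular} if its eigenvalues lie in $[0,1]$, have gaps at least $n^{-3}$, and at most $\log n$ of them lie in any interval of length $1/n$. A regular $A_n$ gives a matrix $A$ of the class in the theorem.

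The matrix $A_n$ is regular with probability $1-o(1)$. Indeed, $\|W\|\to2$ in probability \cite{DS}, and an interval of length $w$ contains $j$ or more eigenvalues with probability at most $O(nw)^j/j!$; see \cite{APSSS}. Apply this with $j=2$ to $O(n^3)$ intervals of length $2n^{-3}$, and with $j=\lfloor\log n\rfloor$ to $O(n)$ intervals of length $2/n$. Fix a seed such that, with probability at least $1/4$, the matrix is regular and the scheme succeeds.

Below, all exponents $O(1)$ are absolute constants. Put $h=n^{-\nu_1}$, with a large absolute constant $\nu_1$. The record contains $\Theta$, so we may assume that its entries are increasing. Apply $f$ to the columns of $C$, and let $Y\in\R^{n\times t}$ hold the first $n$ coordinates of the outputs. If $A_n$ is regular and the record is correct, then by \eqref{e.res} each column of $X$ is within $O(n^3\delta)$ of a corresponding unit eigenvector. For $\nu_0$ large in terms of $\nu_1$, it follows that
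\begin{equation}\label{e.event}
 A_n\text{ is regular, and }\|UC-Y\|_F\le h^2\text{ for some choice of signs in }U.
\end{equation}
We show that for each fixed record this event has probability at most $2n^{-nt/4}$.

Condition on the answers to the at most $tq=n/8$ calls. Let $\mathcal V\subset\R^n$ be the span of the vectors that were multiplied by $A_n$. Now $Y$ is fixed. By orthogonal invariance and induction over the calls, $A_n=A_0+Z$, where $A_0$ is fixed and $Z$ is a centered isotropic Gaussian element of $\mathcal Z$, with variance $2/(25n)$ in each orthonormal coordinate; cf.\ \cite{SER}. Explicitly, $Z$ is the compression of $W/5$ to $\mathcal V^\perp$. Let $E\subset\mathcal Z$ be the set where \eqref{e.event} holds. On $E$ we have $\|Z\|\le1/2$.

Let $Z'$ be an independent copy of $Z$, and put $Z_h=\sqrt{1-h^2}\,Z+hZ'$. The Gaussian pair $(Z,Z_h)$ is positively correlated, so it can be realized as two conditionally independent and identically distributed elements, given a third Gaussian element. Jensen's inequality gives
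\begin{equation}\label{e.jensen}
 \Pr(Z\in E)^2\le\Pr(Z\in E,\ Z_h\in E).
\end{equation}

Fix $Z\in E$, with eigenvectors $U$ as in \eqref{e.event}. Except with probability $e^{-n^3}$, we have $\|Z'\|_F\le n^2$. Then $Z_h-Z=hZ'+O(h^2)$ is much smaller than the gaps. Hence every ordered eigenvector matrix of $A_0+Z_h$ has the form
\[
 U_h=U\big(I+h\,\Xi(Z')\big)\Sigma+O\big(h^2n^{O(1)}\big),
\]
with a diagonal matrix $\Sigma$ of signs. If also $Z_h\in E$, then $\|U_hC-UC\|_F\le2h^2$ for some $\Sigma$. This first forces $\Sigma C=C$, and then gives
\[
 \|\Xi(Z')C\|_F\le hn^{O(1)} .
\]
By Lemma~\ref{l.jacobian}, this confines $nt/4$ independent Gaussian coordinates of $Z'$ to intervals of length $hn^{O(1)}$. Its probability is at most $(hn^{O(1)})^{nt/4}\le n^{-nt/4}$ if $\nu_1$ is large enough. With \eqref{e.jensen} we conclude that
\[
 \Pr(Z\in E)\le n^{-nt/4}+e^{-n^3}\le2n^{-nt/4}.
\]

Summing over the records gives $1/4\le2^{M+1}n^{-nt/4}$. Since $n\ge k/2$, we obtain $M\ge(kt/8)\log_2n-3\ge kt$ for large $k$.
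\end{proof}

\section*{Conclusions}

A preconditioned eigensolver need not hold its eigenvectors in order to compute or use them. With a preconditioner of size-independent quality for the shifted matrix, and with calls of nearly linear cost, an orthonormal basis of a large invariant subspace can be stored and applied at cost $N+(Nk)^{2/3}$. Individual eigenvectors with evenly spread eigenvalues cost $N+k\sqrt N$. Both statements hold up to factors $N^{o(1)}$, and no matrix-free method does better in the worst case.

The results are asymptotic. The factor $N^{o(1)}$ is polylogarithmic in Theorem~\ref{t.spread}, but it is much larger in Theorem~\ref{t.general}, and we make no claim of practical efficiency. The lower bounds concern access by products only. They do not exclude faster transforms that read the entries of a sparse matrix or use the geometry of a mesh.

\section*{Appendix}

\textbf{I}. The exponent $4/3$ for $k=N$ cannot be lowered by giving up exact invariance of the subspaces. Let $N=2r$ and $A=I-P$, with a projector $P$ of rank $r$. Suppose that a scheme represents an orthogonal matrix $X$ with accuracy $N^{-\nu_0-1}$ and records a diagonal $\Theta$ with $\|AX-X\Theta\|\le1/4$.

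By Weyl's inequality, exactly $r$ entries of $\Theta$ have modulus at most $1/4$. The corresponding columns $X_1$ satisfy $\|(I-P)X_1\|\le1/2$, so the spectrum of $X_1^TPX_1$ lies in $[3/4,1]$. Hence $PX_1(X_1^TPX_1)^{-1/2}$ is an orthonormal basis of $\range P$. By the binomial series, this basis and its transpose can be applied with accuracy $N^{-\nu_0}$ by $O(\log N)$ transforms and calls. Theorem~\ref{t.lower}(a), with $q$ replaced by $O(q\log N)$, gives $M+Nq\ge N^{4/3-o(1)}$.

\medskip\noindent
\textbf{II}. For graphs one obtains relative accuracy on the whole spectrum. Let $\mathcal L$ be the Laplacian of a connected graph with $N$ vertices, $O(N)$ edges, and weights between $N^{-O(1)}$ and $N^{O(1)}$. Fix $0<\alpha\le1$. We claim that there are an orthogonal $X$ and a diagonal $\Theta$ with
\[
 \Theta\le X^T\mathcal LX\le(1+\alpha)\Theta,
\]
such that, after a randomized setup of $N^{2+o(1)}$ arithmetic operations, $X$ and $X^T$ can be applied with accuracy $\delta$ in $N^{4/3+o(1)}$ arithmetic operations.

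Scale $\mathcal L$ so that its nonzero eigenvalues lie in $[2^{2-s},1]$, with an integer $s=O(\log N)$. Put
\[
 A=\psi(\mathcal L),\qquad \psi(\lambda)=\frac1s\sum_{l=0}^{s-1}\frac1{1+2^l\lambda}.
\]
Then $0\le A\le I$. A product with $A$ consists of $s$ symmetric diagonally dominant solves, each of nearly linear cost \cite{ST}. The function $\psi$ is decreasing. On $[2^{1-s},1]$ it satisfies $-\lambda\psi'(\lambda)\ge2/(9s)$, because some $2^l\lambda$ lies in $[1,2]$.

Apply Theorem~\ref{t.general} with $k=N$, $q=\lceil N^{1/3}\rceil$, and $\varepsilon=\alpha/(9s)$. Two nonzero eigenvalues of $\mathcal L$ that fall into one interval have ratio at most $e^{\alpha/2}\le1+\alpha$. The zero eigenvalue is alone in its interval, since $\psi(2^{1-s})-\psi(2^{2-s})>\varepsilon$. The matrix $X^T\mathcal LX$ is block diagonal, with one block for each interval, and the claim follows.

\begin{thebibliography}{99}\small

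\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, Matrix regularizing effects of Gaussian perturbations, \emph{Commun. Contemp. Math.} 19 (2017), 1750028.

\bibitem{AKNOZ} M. E. Argentati, A. V. Knyazev, K. Neymeyr, E. E. Ovtchinnikov, and M. Zhou, Convergence theory for preconditioned eigenvalue solvers in a nutshell, \emph{Found. Comput. Math.} 17 (2017), 713--727.

\bibitem{BDK} H. Bouwmeester, A. Dougherty, and A. V. Knyazev, Nonsymmetric preconditioning for conjugate gradient and steepest descent methods, \emph{Procedia Comput. Sci.} 51 (2015), 276--285.

\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024), 1734--1838.

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, The gradient complexity of linear regression, \emph{Proc. COLT}, 2020.

\bibitem{CKS} A. A. Casulli, D. Kressner, and N. Shao, Lanczos with compression for symmetric eigenvalue problems, arXiv:2602.20948, 2026.

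\bibitem{CDDR} S. Chenakkod, M. Derezi\'nski, X. Dong, and M. Rudelson, Optimal embedding dimension for sparse subspace embeddings, \emph{Proc. STOC}, 2024.

\bibitem{CGLQ} K.-M. Chung, S. Guo, Q. Liu, and L. Qian, Tight quantum time-space tradeoffs for function inversion, \emph{Proc. FOCS}, 2020.

\bibitem{Coh} M. B. Cohen, Nearly tight oblivious subspace embeddings by trace inequalities, \emph{Proc. SODA}, 2016.

\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, \emph{J. Stat. Phys.} 135 (2009), 201--216.

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

\bibitem{DK} C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, \emph{SIAM J. Numer. Anal.} 7 (1970), 1--46.

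\bibitem{Dya} E. G. D'yakonov, \emph{Optimization in Solving Elliptic Problems}, CRC Press, 1996.

\bibitem{EGGSV} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, Faster inversion and other black box matrix computations using efficient block projections, \emph{Proc. ISSAC}, 2007.

\bibitem{EM} A. El Alaoui and M. W. Mahoney, Fast randomized kernel ridge regression with statistical guarantees, \emph{Proc. NIPS}, 2015.

\bibitem{GM} A. G\'al and P. B. Miltersen, The cell probe complexity of succinct data structures, \emph{Theoret. Comput. Sci.} 379 (2007), 405--417.

\bibitem{Gob} T. J. Goblick, Theoretical limitations on the transmission of data from analog sources, \emph{IEEE Trans. Inform. Theory} 11 (1965), 558--567.

\bibitem{GVL} G. H. Golub and C. F. Van Loan, \emph{Matrix Computations}, 4th ed., Johns Hopkins University Press, 2013.

\bibitem{Gub} M. Gubler, T. Park, A. Bussy, J. Laute, N. Marzari, I. Timrov, and L. Grigori, Randomized block Davidson eigensolvers for plane-wave density-functional theory, arXiv:2608.24529, 2026.

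\bibitem{Hut} M. F. Hutchinson, A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines, \emph{Comm. Statist. Simulation Comput.} 18 (1989), 1059--1076.

\bibitem{Kny} A. V. Knyazev, Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method, \emph{SIAM J. Sci. Comput.} 23 (2001), 517--541.

\bibitem{KN} A. V. Knyazev and K. Neymeyr, A geometric theory for preconditioned inverse iteration. III, \emph{Linear Algebra Appl.} 358 (2003), 95--114.

\bibitem{LGT} L. Le Magoarou, R. Gribonval, and N. Tremblay, Approximate fast graph Fourier transforms via multilayer sparse approximations, \emph{IEEE Trans. Signal Inform. Process. Netw.} 4 (2018), 407--420.

\bibitem{LL} J. Liu and Y. Liu, Real-arithmetic sketched eigensolvers for symmetric matrices, arXiv:2610.22261, 2026.

\bibitem{MT} V. A. Mandelshtam and H. S. Taylor, A low-storage filter diagonalization method for quantum eigenenergy calculation or for spectral analysis of time signals, \emph{J. Chem. Phys.} 106 (1997), 5085--5090.

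\bibitem{NT} Y. Nakatsukasa and J. A. Tropp, Fast and accurate randomized algorithms for linear systems and eigenvalue problems, \emph{SIAM J. Matrix Anal. Appl.} 45 (2024), 1183--1214.

\bibitem{OWR} M. O'Neil, F. Woolfe, and V. Rokhlin, An algorithm for the rapid evaluation of special function transforms, \emph{Appl. Comput. Harmon. Anal.} 28 (2010), 203--226.

\bibitem{PM} J. Paratte and L. Martin, Fast eigenspace approximation using random signals, arXiv:1611.00938, 2016.

\bibitem{PV} R. Peng and S. Vempala, Solving sparse linear systems faster than matrix multiplication, \emph{Proc. SODA}, 2021.

\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, \emph{Proc. STOC}, 2018.

\bibitem{ST} D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 835--885.

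\bibitem{VXCB} J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan, Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions, \emph{SIAM J. Sci. Comput.} 38 (2016), A1358--A1382.

\bibitem{WN} M. R. Wall and D. Neuhauser, Extraction, through filter-diagonalization, of general quantum eigenvalues or classical normal mode frequencies from a small number of residues or a short-time segment of a signal. I, \emph{J. Chem. Phys.} 102 (1995), 8011--8022.

\bibitem{WWZ} K. Wimmer, Y. Wu, and P. Zhang, Optimal query complexity for estimating the trace of a matrix, \emph{Proc. ICALP}, 2014.

\bibitem{Yao} A. C.-C. Yao, Coherent functions and program checkers, \emph{Proc. STOC}, 1990.

\end{thebibliography}
\end{document}
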